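# One $f$-Divergence Governs Two-Sample Kernel Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel two-sample test can be built from any $f$-divergence, which leaves the choice of $f$ open. We show that the sample sizes and the dimension of the feature space single out one divergence. Its generator is the minimum of a quadratic, a $3/2$ power and a linear function. One explicit test is powerful whenever this divergence exceeds a constant. When it is small, every test misses some pair that is at least as far apart in all $f$-divergences.

The power guarantee holds for general kernels, allows unbounded likelihood ratios and unequal sample sizes, and is sharp over kernels of a given rank. For partition kernels we determine a refined generator, which contains a logarithm. In both settings we obtain the minimax separation for every convex $f$ and all sample sizes, up to constants that do not depend on $f$. A single test attains all of these rates.

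## 1 Introduction

A two-sample test decides, from $n$ observations of $P$ and $m$ observations of $Q$, whether $P=Q$. Its power is usually guaranteed against pairs that are far apart in a chosen discrepancy, such as the Maximum Mean Discrepancy (Gretton et al., 2012), total variation or the Hellinger distance.

Ribero, Schrab and Gretton (2026) construct a kernel test for each $f$-divergence. For balanced samples and a smooth, bounded likelihood ratio, they prove power at separations of order $n^{-1/6}$ or larger. No choice of $f$ wins in all of their experiments. They therefore aggregate several, and leave a theoretical account to future work.

This raises a basic question. When $P$ and $Q$ are known, one $f$-divergence measures the difficulty of telling them apart: the sample complexity is of the order of the inverse squared Hellinger distance. Does any $f$-divergence play this role when both are unknown?

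**Contributions.** We show that one does, and we identify it. Let $m\ge n$, let $d$ be the effective dimension of the kernel, and write $z=|t-1|$. The generator is
$$
F_{\rm ker}(t)=n\min\Big\{\frac{z^2}{\sqrt d},\ \frac{z^{3/2}}{\sqrt d},\ \frac{z}{1+nd/m}\Big\}.
$$
For balanced samples this is a Huber function. For a very large reference sample it behaves like $\chi^2$ near $t=1$, like the power divergence of order $3/2$ up to $t\approx d$, and like total variation beyond.

Theorem 3.1 gives a test that is powerful once this divergence exceeds a constant plus a regularization bias. Theorem 3.2 gives a stronger guarantee for partition kernels, that is, for testing on an alphabet of size $d$. Theorem 3.3 is the converse to both. It applies to individual pairs and to all $f$ at once.

In each setting, with the corresponding generator $F$, the minimax separation in $D_f$ is then of order
$$
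\sup_{t\ge0}\ \frac{f(t)}{1+t+F(t)}
$$
for every convex $f\ge0$ with $f(1)=0$ (Corollary 3.4). So the choice of $f$ changes the detectable separation, but need not change the test.

**Related Work.** Regularized $\chi^2$ kernel statistics go back to Harchaoui et al. (2007). Hagrass et al. (2024) prove their minimax optimality for bounded kernels under source and eigenvalue conditions. That regime corresponds to the quadratic branch of $F_{\rm ker}$.

On finite alphabets, Guha et al. (2009) study testing in bounded $f$-divergences. Sharp rates have since been found one divergence at a time. Total variation is treated by Paninski (2008), Chan et al. (2014), Bhattacharya and Valiant (2015), and Diakonikolas and Kane (2016). The Hellinger distance, with $m=n$ or with $Q$ known, is treated by Diakonikolas and Kane (2016) and Daskalakis et al. (2018). At fixed error levels, these rates are special cases of Corollary 3.4. To our knowledge, the formula for general $f$, the characterization by one divergence, and the general kernel result are new. Lam-Weil et al. (2022) localize in a different sense, around the shape of $Q$. Gupta and Price (2022) use a Huber function as a statistic for uniformity testing.

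Several of our tools are borrowed. The weights in the kernel test are a capped version of Lewis weights (Cohen and Peng, 2015). The quadratic statistic on alphabets follows Acharya et al. (2012) and Chan et al. (2014). Gaining a logarithm by polynomial extrapolation is familiar from estimating unseen species (Orlitsky et al., 2016; Wu and Yang, 2019). The converse uses Paninski's paired perturbations, the Poisson fingerprint method of Valiant (2011), and decoy cells as in Diakonikolas and Kane (2016).

Section 2 defines the divergences and the tests. Section 3 states the guarantees, and Section 4 evaluates them for common divergences. All proofs are in the supplementary material.

**Notation.** We take $m\ge n$; otherwise exchange the samples and replace $f(t)$ by $tf(1/t)$. Put $\nu=n/m$ and $\bar\nu=n/(m+n)$. With densities $p,q$, we write $D_f(P\|Q)=\int q f(p/q)$. The integrand is $p\lim_{t\to\infty}f(t)/t$ where $q=0$, and $f(0)=f(0^+)$.

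A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. The error levels $\alpha,\beta>0$ are fixed, with $\alpha+\beta<1$. Constants in $\lesssim$ and $\asymp$ depend at most on $\alpha$, $\beta$ and the parameter $\vartheta$ below.

## 2 The $f$-Divergence of Two-Sample Testing

**Definition 2.1 (Governing divergences).** For $d\ge1$ let
$$
\kappa=\min(d,m),\qquad A=1+\nu\sqrt\kappa,\qquad \Gamma=1+\nu d,\qquad \sigma=\frac{\ln\Gamma}{\nu d},
$$
and define the slopes
$$
s_{\rm ker}(z)=\min\Big\{\frac z{\sqrt d},\frac{\sqrt z}{\sqrt d},\frac1\Gamma\Big\},\qquad
s_{\rm part}(z)=\min\Big\{\frac z{\sqrt d},\frac{1+\sqrt z}{\sqrt{dA}},\frac1{\sqrt{dA}}+\sigma\Big\}.
$$
For either slope $s$, put $F(t)=n|t-1|\,s(|t-1|)$. The resulting divergences are denoted $D_{\rm ker}$ and $D_{\rm part}$.

In both cases $s(z)$ is nondecreasing and $s(z)/z$ is nonincreasing. Hence $F$ is within a factor two of the convex generator $n\int_0^{|t-1|}s$.

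**The kernel test.** Let $k$ be a kernel with RKHS $\mathcal H$. The parameters are $\lambda>0$, $d\ge1$ and $\vartheta\in(0,1]$.

Draw $N=\lfloor(m+n)/2\rfloor$ independent labels $B_i\sim\mathrm{Bernoulli}(\bar\nu)$. Let $Z_i$ be the next unused observation from $P$ if $B_i=1$, and from $Q$ otherwise. Accept if a sample runs out.

Write $k_i=k(Z_i,\cdot)$ and $\mu=\bar\nu\sqrt d$. For weights $\omega\in(0,1]^N$, let
$$
C_\omega=\sum_j\omega_j\,k_j\otimes k_j+N\lambda I,\qquad \tau_i(\omega)=\langle k_i,C_\omega^{-1}k_i\rangle .
$$
Choose the weights to solve
$$
\omega_i=\min\Big\{1,\ \sqrt{\mu/\tau_i(\omega)},\ \frac{\vartheta}{2\tau_i(\omega)}\Big\}.\tag{1}
$$
The right side is continuous, nondecreasing in $\omega$ and bounded away from zero. Iterating it from $\omega\equiv1$ therefore converges to a solution, which does not use the labels.

With leverages $\ell_i=\omega_i\tau_i$ and $\Lambda=d^{-1}\sum_i\ell_i$, set
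$$
U=\frac1\mu\sum_{i\ne j}\omega_i\omega_j\langle k_i,C_\omega^{-1}k_j\rangle(B_i-\bar\nu)(B_j-\bar\nu),\qquad
V=\sum_iB_i\min\Big\{1,\frac{\ell_i}{\bar\nu d}\Big\}.
$$
The test rejects if $U>2\sqrt{\Lambda/\alpha}$ or $V>2\Lambda/\alpha$.

Here $U$ is a regularized $\chi^2$ statistic that downweights isolated observations, and $V$ checks whether too many isolated observations come from $P$. The three terms in (1) will produce the three branches of $F_{\rm ker}$.

**The partition test.** Let $k(x,y)$ indicate that $x$ and $y$ lie in the same cell of a partition with $d$ cells. We identify $P$ and $Q$ with their vectors of cell probabilities.

Take a $\mathrm{Poi}(n/4)$ number of observations from $P$, and two disjoint batches from $Q$ of independent $\mathrm{Poi}(m/4)$ sizes. Accept if a sample runs out. Let $X_j,Y_j,Y_j'$ be the three counts in cell $j$. With $L=\ln\Gamma$, define
$$
\psi(y)=\frac1{\Gamma+\nu dy}+\frac{(-1)^yL^{y+1}\,y!}{\Gamma\,(2y+3)!},
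$$
$$
U=\sum_j\frac{(X_j-\nu Y_j)^2-X_j-\nu^2Y_j}{A+\nu\sqrt\kappa\,Y_j'},\qquad V=\sum_jX_j\psi(Y_j).
$$
The test rejects if $\max(U,V)>C_0/\sqrt\alpha$, where $C_0$ is a sufficiently large absolute constant.

## 3 Testing Against Every $f$-Divergence With Optimal Power

Let $R=\bar\nu P+(1-\bar\nu)Q$ be the pooled distribution and $\Sigma_R$ its uncentered covariance operator. Put $h=dP/dR-1$. We ask that the RKHS contain a function comparable to $h$.

**Assumption 3.1.** We have $\mathbb E_Rk(Z,Z)<\infty$ and $\operatorname{tr}\Sigma_R(\Sigma_R+\lambda I)^{-1}\le d$. Some $g\in\mathcal H$ lies between $\vartheta h$ and $h$, $R$-almost everywhere.

The trace condition holds for all $\lambda$ when $k$ has rank at most $d$. We do not assume $P\ll Q$.

**Theorem 3.1 (Power for any kernel).** *The kernel test has level $\alpha$. There is $C=C(\alpha,\beta,\vartheta)$ such that, under Assumption 3.1, its power is at least $1-\beta$ whenever*
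$$
D_{\rm ker}(P\|Q)\ge C\Big(1+\frac{n\lambda\|g\|_{\mathcal H}^2}{\sqrt d}\Big).
$$

**Theorem 3.2 (Power for partition kernels).** *The partition test has level $\alpha$. There is $C=C(\alpha,\beta)$ such that its power is at least $1-\beta$ whenever $D_{\rm part}(P\|Q)\ge C$.*

A test tailored to one pair can do better on that pair. The appropriate converse concerns tests that must also detect every pair that is further apart. Write $(P',Q')\succeq(P,Q)$ if $D_f(P'\|Q')\ge D_f(P\|Q)$ for every convex $f$. This is the order of Blackwell (1953).

**Theorem 3.3 (Converse).** *For every $\eta>0$ there is $c>0$ with the following property. Let $d$ be an integer, and let $P,Q$ be supported on a set of at most $d$ points, with $\mathrm{TV}(P,Q)\le c$.*

*(a) If $D_{\rm part}(P\|Q)\le c$, then every level-$\alpha$ test on $8d$ points has power at most $\alpha+\eta$ against some $(P',Q')\succeq(P,Q)$.*

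*(b) If $D_{\rm ker}(P\|Q)\le c$, then every level-$\alpha$ test on $\mathbb R^{11d}$ has power at most $\alpha+\eta$ against some $(P',Q')\succeq(P,Q)$. This pair has finite second moments, and its function $h$ is linear, with norm bounded in terms of $\eta,d,m,n$.*

For a class of pairs, let $\rho_f$ be the infimum of those $\rho$ for which some level-$\alpha$ test has power at least $1-\beta$ on all pairs in the class with $D_f>\rho$. We consider two models.

- The *partition model* contains all pairs on $d$ points.
- The *kernel model* contains the pairs on $\mathbb R^d$ with finite second moments whose $h$ is linear with norm at most a known $B_0$. We take the supremum of $\rho_f$ over $B_0$.

Every kernel of rank $d$ reduces to the second model through its feature map.

**Corollary 3.4 (Minimax separation for every $f$).** *Let $d\ge2$, and let $f\ge0$ be convex with $f(1)=0$. In each model, with the corresponding $F$,*
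$$
\rho_f\asymp\sup_{t\ge0}\frac{f(t)}{1+t+F(t)}.
$$
*The constants depend only on $\alpha$ and $\beta$. The corresponding test of Section 2 attains this rate for all $f$ simultaneously.*

Requiring $f\ge0$ loses nothing, since subtracting a supporting line at $1$ leaves $D_f$ unchanged. The corollary also shows that $F$ is the largest possible generator: if some test detects every pair with $D_f>1$, then $f(t)\lesssim1+t+F(t)$.

## 4 Hockey-Stick and Other $f$-Divergences

Put
$$
r=\frac{\sqrt{dA}}n\asymp\frac{\sqrt d}n+\frac{\sqrt d\,\min(d,m)^{1/4}}{\sqrt{nm}}.
$$
Maximizing over each branch of $F$ in Corollary 3.4 gives the orders below. Finite entries are capped at one.

| Divergence | Kernel model | Partition model |
|---|---|---|
| Total variation | $\dfrac{d^{1/4}}{\sqrt n}+\dfrac dm$ | $\dfrac{d^{1/4}}{\sqrt n}+r$ |
| Squared Hellinger, Jensen–Shannon, Le Cam | $\dfrac{\sqrt d}n+\dfrac dm$ | $r$ |
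| Hockey-Stick, $f(t)=(t-\gamma)_+$, $\gamma\ge2$ | $\dfrac{1+\sqrt{d/\gamma}}n+\dfrac dm$ | $\dfrac r{\sqrt\gamma}+\min\Big\{r,\dfrac d{m\ln(1+nd/m)}\Big\}$ |
| KL, $\chi^2$ | $\infty$ | $\infty$ |

The value of a large reference sample depends on the divergence. On an alphabet, $m\ge d$ reference observations are as good as knowing $Q$ for total variation. For the Hellinger distance, the gain continues until $m\asymp n\sqrt d$.

The Hockey-Stick row shows the effect of the $3/2$ branch: the separation improves as $\gamma^{-1/2}$ until it reaches a floor. On an alphabet this floor contains a logarithm. For example, take $\gamma\ge d$ and $n=d^a$ with $0<a<1/2$. A small constant Hockey-Stick divergence is then detectable exactly when $m$ is at least of order $d/\ln d$.

Finally, consider the setting of Ribero et al. (2026), with a bounded kernel, $m\asymp n$, and a bounded ratio satisfying $dP/dQ-1\in\mathcal H$. A multiple of $dP/dQ-1$ serves as $g$. Once $n\lambda$ exceeds a constant, all weights in (1) equal one. Only the first case in the proof of Theorem 3.1 then occurs, and it gives power when $\chi^2(P\|Q)\gtrsim\sqrt d/n+\lambda\|g\|_{\mathcal H}^2$. Taking $d\asymp1/\lambda\asymp n^{2/3}$ gives separation $n^{-2/3}$, a rate of the type obtained by Hagrass et al. (2024). The other branches matter when these boundedness and balance conditions are dropped.

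## 5 Conclusion

Up to constants, one $f$-divergence describes what a two-sample test can be guaranteed to detect, and one test is minimax optimal for all the others. The characterization is exact for partition kernels and for the worst kernel of a given rank. Other individual kernels may admit a larger generator.

Our results concern fixed error levels and the null $P=Q$. They do not give the sharp dependence on $\alpha$ and $\beta$, or treat the composite nulls of privacy auditing.

# Supplementary Material

## A Proofs

Both slopes are at most $2$, so the separation conditions of Theorems 3.1 and 3.2 force $n\ge C/4$. By Chebyshev's inequality, either test runs out of observations with probability $O(1/n)$. Running out never causes a rejection. We may therefore analyze both tests with an unlimited supply of observations.

### A.1 Proof of Theorem 3.1

Recall that the $Z_i$ are i.i.d. from $R$. Given them, the labels are independent with means $\theta_i=\bar\nu+\delta_i$, where $\delta_i=\bar\nu h(Z_i)$. Moments of $U$ and $V$ below are conditional on the $Z_i$.

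Let
$$
H_{ij}=\sqrt{\omega_i\omega_j}\,\langle k_i,C_\omega^{-1}k_j\rangle,\qquad M_{ij}=\sqrt{\omega_i\omega_j}\,H_{ij},\qquad \varphi_i=\min\{1,\ell_i/(\bar\nu d)\}.
$$
Then $0\preceq H\preceq I$ and $H_{ii}=\ell_i$, so $\sum_jH_{ij}^2\le\ell_i$. By (1),
$$
\omega_i\le1,\qquad \omega_i\ell_i\le\mu,\qquad \ell_i\le\vartheta/2,\tag{2}
$$
and for each $i$ at least one of these is an equality.

*Level.* Under the null, $\mathbb EU=0$, $\operatorname{Var}U\le2\bar\nu^2\mu^{-2}\sum_i\ell_i=2\Lambda$ and $\mathbb EV\le\Lambda$. The inequalities of Chebyshev and Markov give level $\alpha$.

*Mean of $U$.* Put $S=\mu^{-1}\sum_i\omega_i\delta_i^2$. Completing the square gives
$$
\delta^\top M\delta=\max_{u\in\mathcal H}\Big\{\sum_i\omega_i\big(2\delta_iu(Z_i)-u(Z_i)^2\big)-N\lambda\|u\|_{\mathcal H}^2\Big\}.
$$
Taking $u=\bar\nu g$ shows that this is at least $\vartheta\mu S-N\lambda\bar\nu^2\|g\|_{\mathcal H}^2$. By (2), the diagonal terms contribute at most $\vartheta\mu S/2$. Hence
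$$
\mathbb EU\ge\frac{\vartheta S}2-\frac{n\lambda\|g\|_{\mathcal H}^2}{\sqrt d}.\tag{3}
$$

*Variance of $U$.* Let $\Theta=\operatorname{diag}(\theta_i)$ and $W=\|\Theta^{1/2}M\Theta^{1/2}\|_F^2$. Using $2xy\le x^2+y^2$ and (2),
$$
W=\sum_{i,j}(\omega_i\theta_i)(\omega_j\theta_j)H_{ij}^2\le\sum_i\omega_i^2\theta_i^2\ell_i\le2\mu^2(\Lambda+S).
$$
Expanding $U$ in the centered variables $B_i-\theta_i$ gives
$$
\mu^2\operatorname{Var}U\le2W+8\sum_i\theta_i(M\delta)_i^2+8\sum_i\theta_iM_{ii}^2\delta_i^2.
$$
The first sum is at most $\|\Theta^{1/2}M\Theta^{1/2}\|_{\rm op}\,\delta^\top M\delta\le\sqrt W\mu S$. The second is at most $\mu^2S$. Therefore
$$
\operatorname{Var}U\lesssim(1+\Lambda+S)^{3/2}.\tag{4}
$$

*Moments of $V$.* Since $|\delta_i|\le\theta_i+\bar\nu$ and $\varphi_i\le1$,
$$
\mathbb EV\ge\sum_i\varphi_i|\delta_i|-\Lambda,\qquad \operatorname{Var}V\le\mathbb EV.\tag{5}
$$

*The three branches.* Write $z_i=|h(Z_i)|$. Observation $i$ contributes
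$$
\bar\nu\Big(\frac{\omega_iz_i^2}{\sqrt d}+\varphi_iz_i\Big)
$$
to $S+\sum_i\varphi_i|\delta_i|$. We bound the bracket according to which equality holds in (2).

- If $\omega_i=1$, it is at least $z_i^2/\sqrt d$.
- If $\omega_i\ell_i=\mu$, then $\varphi_i=\min\{1,1/(\omega_i\sqrt d)\}$. By the AM–GM inequality it is at least $\min\{z_i,z_i^{3/2}/\sqrt d\}$.
- If $\ell_i=\vartheta/2$, it is at least $\vartheta z_i/(2\Gamma)$.

Consequently
$$
S+\mathbb EV+\Lambda\gtrsim G:=\sum_i\bar\nu z_i\,s_{\rm ker}(z_i).\tag{6}
$$

*Averaging over the $Z_i$.* Where $p/q=t$, we have $h=(1-\bar\nu)(t-1)/(1+\bar\nu(t-1))$. Thus $|h|\ge\frac14\min\{|t-1|,1/\nu\}$. The slope $s_{\rm ker}$ is constant on $[1/\nu,\infty]$, so $s_{\rm ker}(|h|)\ge\frac14s_{\rm ker}(|t-1|)$. Also, $|h|\,dR$ has density $(1-\bar\nu)|p-q|$. The mean of $G$ is therefore $\gtrsim D_{\rm ker}$. Its summands lie in $[0,1]$, so its variance is at most its mean.

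The map $T\mapsto\operatorname{tr}T(T+\lambda I)^{-1}$ is monotone and concave on positive operators. Since $\omega_i\le1$, Jensen's inequality and Assumption 3.1 show that $\Lambda$ has mean at most one.

For $C$ large, with probability at least $1-\beta/3$ we thus have $\Lambda\lesssim1$ and $G\gtrsim D_{\rm ker}$. On this event both thresholds are bounded, and (6) gives $\max(S,\mathbb EV)\gtrsim D_{\rm ker}$. If $S$ is the larger, apply Chebyshev's inequality with (3) and (4). Otherwise apply it with (5). In either case the conditional rejection probability is at least $1-\beta/3$ for $C$ large. ∎

### A.2 Proof of Theorem 3.2

Recall that the counts are independent, with $X\sim\mathrm{Poi}(a)$ and $Y,Y'\sim\mathrm{Poi}(b)$, where $a=np/4$ and $b=mq/4$. We suppress the cell index. Put
$$
\delta=a-\nu b,\qquad w=\frac1{A+\nu\sqrt\kappa\,b},\qquad S=\sum w\delta^2.
$$
We use the bounds $\mathbb E(Y+1)^{-1}\le1/b$ and $\mathbb E(Y+1)^{-2}\le2/b^2$.

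*The statistic $U$.* Each numerator has mean $\delta^2$ and variance $4\delta^2v+2v^2$, where $v=a+\nu^2b\le|\delta|+2\nu b$. Let $\hat w=(A+\nu\sqrt\kappa Y')^{-1}$. Since $A\ge\nu\sqrt\kappa$, we have $\mathbb E\hat w^2\lesssim w^2$. Moreover $w\le1$, $w\nu b\le\min(1,b)/\sqrt\kappa$ and $\sum\min(1,b)\le\kappa$. Hence
$$
\mathbb E\operatorname{Var}(U\mid Y')\lesssim\sum w^2\big(|\delta|^3+\delta^2\nu b+\delta^2+\nu^2b^2\big)\lesssim(1+S)^{3/2}.\tag{7}
$$
By Cauchy–Schwarz, $S^2\le\big(\sum\hat w\delta^2\big)\big(\sum w^2\delta^2/\hat w\big)$. The last factor has mean $S$. By Markov's inequality, with probability at least $1-\beta/3$,
$$
\mathbb E(U\mid Y')=\sum\hat w\delta^2\ge\beta S/3.\tag{8}
$$

*The statistic $V$.* Write $\psi=\psi_0+\psi_1$ for the two terms in its definition. Put $\varphi=\mathbb E\psi(Y)$ and $\varphi_0=(\Gamma+\nu db)^{-1}$. Then $\varphi_0\le\mathbb E\psi_0(Y)\le1/(\nu db)$ and $\mathbb E\psi_0(Y)^2\lesssim\varphi_0^2$. The sine series gives
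$$
\mathbb E\psi_1(Y)=\frac{e^{-b}}{\Gamma b}\Big(1-\frac{\sin\sqrt{Lb}}{\sqrt{Lb}}\Big)\asymp\frac{e^{-b}}\Gamma\min\Big\{L,\frac1b\Big\}.
$$
It follows that
$$
\min\Big\{\sigma,\frac1{\nu db}\Big\}\lesssim\varphi\le\frac3{\nu db}.\tag{9}
$$
For the lower bound, use $\psi_0$ if $\nu d\le1$ or $b\ge1$, and $\psi_1$ otherwise.

Since $(2y+1)!\ge4^y(y!)^2$, we have
$$
|\psi_1(y)|\le\frac{Le^{L/4}}{\Gamma\,(y+1)}\lesssim\frac1{\sqrt\Gamma\,(y+1)}.
$$
Thus $\mathbb E\psi(Y)^2\lesssim\varphi_0^2+\Gamma^{-1}(1+b)^{-2}$. This implies both $\mathbb E\psi(Y)^2\lesssim\varphi_0\le\min(\varphi,w)$ and $\nu^2b^2\,\mathbb E\psi(Y)^2\lesssim1/d$. As $\mathbb EX^2\le a+2\delta^2+2\nu^2b^2$, we obtain
$$
\mathbb EV=\sum a\varphi,\qquad \operatorname{Var}V\lesssim\mathbb EV+S+1.\tag{10}
$$

*Level.* Under the null, $S=\mathbb EU=0$, and $\mathbb EV\le3$ by (9). Both variances are bounded by absolute constants, which gives level $\alpha$.

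*Power.* A cell contributes $4|\delta|s_{\rm part}(z)$ to $D_{\rm part}$, where $z=|\delta|/(\nu b)$. We claim that
$$
|\delta|\,s_{\rm part}(z)\lesssim w\delta^2+|\delta|\varphi+1/d.
$$
If $\nu\sqrt\kappa b\ge A$, then $w\delta^2\ge|\delta|z/(2\sqrt d)$, which is the first branch. Otherwise $w\delta^2\ge\delta^2/(2A)$, and
$$
\frac{\delta^2}A+\frac1d\ge\frac{2|\delta|}{\sqrt{dA}},\qquad
\frac{\delta^2}A+\frac{|\delta|}{\nu db}\ge\frac{2|\delta|\sqrt z}{\sqrt{dA}}.
$$
The two possible minima in (9) then give the third and second branches. This proves the claim.

By (9), $|\delta|\varphi\le a\varphi+3/d$. Summing over cells yields $D_{\rm part}\lesssim S+\mathbb EV+1$. For $C$ large, Chebyshev's inequality finishes the proof: use (7) and (8) if $S\ge\mathbb EV$, and (10) otherwise. ∎

### A.3 Proof of Theorem 3.3

We construct a random null pair and a random alternative pair whose sample laws are within total variation $O(\eta)$. With probability $1-O(\eta)$, the alternative will have all the required properties. Some such realization then has power at most $\alpha+O(\eta)$, and rescaling $\eta$ proves the theorem.

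In this proof implied constants are absolute, $\eta$ is small, and $c$ is chosen last. Two auxiliary propositions are proved at the end.

**Step 1: reductions.** Multiplying $n$ and $m$ by a constant $K(\eta)$ multiplies either divergence by at most $K(\eta)$. We may therefore observe Poisson processes of intensities $n\tilde P$ and $m\tilde Q$, where $\tilde P,\tilde Q$ are measures of equal total mass at least one. With probability $1-\eta$, these supply the original numbers of observations from the normalized pair $(P',Q')$.

Each point $x$ with $p_x\ne q_x$ has a sign, a *gap* $e_x=n|p_x-q_x|$ and a *deviation* $z_x=|p_x/q_x-1|$. The following condition implies $(P',Q')\succeq(P,Q)$.

> $(\ast)$ The total mass is at most $2$. For each sign and each $z$, the total gap of $(\tilde P,\tilde Q)$ with that sign and deviation at least $z$ is at least twice that of $(P,Q)$.

Indeed, up to a multiple of $t-1$, every convex generator is a nonnegative mixture of the functions $(\pm(t-1)-y)_+$ with $y\ge0$. Their divergences are $n^{-1}\sum e_x(1-y/z_x)_+$, summed over one sign. The factor $(1-y/z)_+$ is nondecreasing in $z$.

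Replace every $z_x<1$ by $\min(1,z_x/\eta)$, keeping $e_x$. This only strengthens $(\ast)$. For the relevant slope $s$ we now have
$$
\sum_xe_xs(z_x)\le\epsilon,\qquad \sum_xe_x\le\epsilon n,\qquad \sum_xe_x(1+1/z_x)\le2\eta n,\tag{11}
$$
where $\epsilon$ can be made as small as we wish, given $\eta$, by decreasing $c$.

**Step 2: four classes of points.** In case (b), first put into class 0 all points with $s_{\rm ker}(z_x)=1/\Gamma$. The other points satisfy $s_{\rm part}(z_x)\le2s_{\rm ker}(z_x)$. From now on $s=s_{\rm part}$ in both cases. Classify the remaining points as follows.

| Class | Condition | Lower bound on $s(z)$ |
|---|---|---|
| 1 | $z\le1$ and $s(z)=z/\sqrt d$ | $z/\sqrt d$ |
| 2 | other $z\le1$, or $1<z\le\sigma^2dA$ | $\gtrsim\sqrt{(1+z)/(dA)}$ |
| 3 | $z>\max(1,\sigma^2dA)$ and $\nu d>1$ | $\gtrsim1/\sqrt{dA}+\sigma$ |
| 0 | $z>\max(1,\sigma^2dA)$ and $\nu d\le1$ | $\gtrsim1$ |

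Let $E=1$ in case (a) and $E=\min(\Gamma,n)$ in case (b). By (11), class 0 has total gap $O(\epsilon E)$.

**Step 3: construction.** A *cell* with level $b\ge0$ and signed gap $\delta\ge-\nu b$ is a point with $m\tilde Q=b$. It has $n\tilde P=\nu b+\delta$ under the alternative and $n\tilde P=\nu b$ under the null. Its deviation is $|\delta|/(\nu b)$. The construction has four parts.

*Pairs.* A point of class 1 receives $J=\lceil\sqrt d\,ez\rceil$ pairs of cells at level $2e/(\nu Jz)$. Each pair has gaps $\pm2e/J$, in an independent random order. By (11), this uses at most $4d$ cells and mass $O(\eta)$.

*Gadgets.* A point of class 2 or 3 receives a size $\zeta$ and a list of entries $(u,b,\delta)$. Each entry generates an independent $\mathrm{Poi}(4eu/\zeta)$ number of cells of level $b$ and gap $\delta$. One entry is *active*: it has $u=1$, $|\delta|=\zeta$, the sign of the point, and deviation at least $z$.

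- In class 2, take $\zeta=\eta^2\sqrt{(1+z)A/d}$. There are two entries, both at level $\zeta/(\nu z)$. One is active. The other has $u=\max(1,z)$ and a gap of the opposite sign and size $\zeta/\max(1,z)$.
- In class 3, take $D=\lceil\ln\Gamma\rceil$ and $\zeta=\min\{\eta^2\sqrt{A/d},\ \nu/(300D)\}$. With $v_l,y_l$ from Proposition A.1, the entries are $\big(|v_l|,\ \zeta y_l/\nu,\ \zeta\operatorname{sign}v_l\big)$. The entry $l=0$ is active and has infinite deviation.

By the table and Proposition A.1, sums over the entries of one gadget satisfy
$$
\sum u\lesssim\frac{d\,\zeta s(z)}{\eta^2},\quad
\sum ub\lesssim\frac{\zeta(1+1/z)}\nu,\quad
\sum u\delta=0,\quad
\sum u\delta^2\lesssim\zeta^2,\quad
\zeta\lesssim As(z).\tag{12}
$$
From $\ln(1+x)\le\sqrt x$ we get $\sigma\nu\sqrt d\le\sqrt\nu$, and hence $\sigma A\le2$. Also $A/d\le2$. Therefore $\zeta\le3\eta^2$ in both classes.

If $A>2$, then $A\le2\nu\sqrt\kappa$. Thus $A/d\le2\nu$ and $\sigma A\le2\sqrt\nu$, which give $\zeta^2\le\nu$. In this case we also have $\sum u\delta^2b\lesssim\zeta^2$. For class 2 this holds because $z\ge A^{-1/2}$, so that $b\lesssim A/(\nu\sqrt d)\le2$. For class 3 it follows from Proposition A.1 and $\zeta\le\nu$.

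When $A>2$, each entry also generates *decoy* cells, of level $b+1$ and gap zero. Their number is independent and Poisson with mean $(4eu/\zeta)\,\delta^2\sqrt\kappa/\nu$. By the preceding bounds, the expected sum of all decoy levels is $O(\epsilon\kappa)$. This also bounds their expected number.

By (11) and (12), gadgets and decoys together have expected mass $O(\eta+\epsilon)$ and expected number $O(\epsilon d/\eta^2)$. With probability $1-O(\eta)$ there are at most $d$ of them. Place them at distinct uniformly random positions in a set of $d$ points.

*Reserve.* Both measures receive mass $2\eta E/n$. The two parts coincide under the null and are mutually singular under the alternative.

In case (a), $\tilde Q$ uses one fixed point, and under the alternative $\tilde P$ uses another.

In case (b), the $\tilde Q$ part is proportional to the law of $(1,\xi,\langle\mathbf w,\xi\rangle)\in\mathbb R^{d+2}$, with $\xi\sim\mathcal N(0,I_d)$. Under the alternative, the $\tilde P$ part adds $1$ to the last coordinate. The vector $\mathbf w\sim\mathcal N(0,T^2I_d)$ is drawn once, and $T$ will be large.

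*Buffer.* Let $G$ be the sum of the signed gaps of all gadget cells. One last cell has level $m$ and gap $-G$, which equalizes the total masses. We have $\mathbb EG=0$ and $\operatorname{Var}G\lesssim\sum_xe_x\zeta_x\lesssim\epsilon n$. Hence $|G|\le\eta\sqrt n$ with probability $1-O(\eta)$.

If there are too many cells or $|G|>\eta\sqrt n$, use an arbitrary null pair. This changes the sample laws by $O(\eta)$. By Markov's inequality, the total mass is at most $2$ with probability $1-O(\eta)$.

Case (a) uses at most $5d+3\le8d$ points. In case (b), embed the cells as basis vectors orthogonal to the reserve, for a total dimension of at most $11d$. On the reserve,
$$
h(1,\xi,y)=\frac{y-\langle\mathbf w,\xi\rangle}{\bar\nu}-1,
$$
and on the cells $|h|\le1/\bar\nu$. So $h$ is linear. With probability $1-\eta$, its norm is bounded in terms of $T,\eta,d,\bar\nu$.

**Step 4: the sample laws are close.** Replacing the buffer count $\mathrm{Poi}(n-G)$ by $\mathrm{Poi}(n)$ costs at most $|G|/\sqrt n\le\eta$ in total variation. The other three parts are independent, so we treat them separately.

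*Pairs.* The second moment of the likelihood ratio is
$$
\prod_x\cosh(4e_xz_x/J_x)^{J_x}\le\exp\Big(8\sum_x\frac{e_xz_x}{\sqrt d}\Big)=1+O(\epsilon).
$$

*Reserve.* In case (a), or if $\nu d\le1$, it contains no observation from $\tilde P$ with probability $1-O(\eta)$. The two laws agree on that event.

Otherwise its expected number of observations is $2\eta E(1+1/\nu)\le8\eta d$. With probability $1-8\eta$ there are at most $d$ of them, and their vectors $\xi$ are then almost surely linearly independent. Given these vectors and their sample labels, the last coordinates are Gaussian with covariance $T^2$ times a nonsingular matrix. The alternative shifts their mean by a vector that does not depend on $T$. By dominated convergence, the total variation is $O(\eta)$ for $T=T(\eta,d,m,n)$ large.

*Gadgets and decoys.* Because positions are random, it suffices to compare the numbers of cells with counts $(i,j)\ne(0,0)$. These numbers are independent Poisson variables. Call their means $\Phi_0(i,j)$ under the null and $\Phi_1(i,j)$ under the alternative, and put $\Delta=\Phi_1-\Phi_0$. The Hellinger bound for Poisson vectors gives
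$$
\mathrm{TV}^2\le\sum_{i,j}\big(\sqrt{\Phi_1}-\sqrt{\Phi_0}\big)^2\le\sum_{i,j}\min\{|\Delta|,\Delta^2/\Phi_0\}.
$$

Let $\Pi_{a,b}=\mathrm{Poi}(a)\otimes\mathrm{Poi}(b)$, and expand
$$
\Pi_{\nu b+\delta,b}-\Pi_{\nu b,b}=\delta\,\partial_a\Pi_{\nu b,b}+r_{b,\delta}.\tag{13}
$$
This splits $\Delta$ into a linear part $\Delta_1$ and a remainder $\Delta_2$, with
$$
\mathrm{TV}^2\lesssim\|\Delta_1\|_1+\sum_{i,j}\min\{|\Delta_2|,\Delta_2^2/\Phi_0\}.
$$

The linear terms of a class 2 gadget cancel exactly. For class 3, note that $\partial_a\Pi(i,j)=\Pi(i-1,j)-\Pi(i,j)$. Also, under $\Pi_{\nu b,b}$ the law of $(i,j)$ given $i+j$ does not depend on $b$. The gadget therefore contributes at most
$$
8e_x\Big\|\sum_lv_l\,\mathrm{Poi}\big((1+\nu)\zeta y_l/\nu\big)\Big\|_1\lesssim e_x\exp(-D)\le e_x\sigma
$$
to $\|\Delta_1\|_1$, by Proposition A.1. Hence $\|\Delta_1\|_1\lesssim\epsilon$.

If $A\le2$, Proposition A.2 and (12) give $\|\Delta_2\|_1\lesssim\sum_xe_x\zeta_x\lesssim\epsilon$.

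If $A>2$, bound $\Phi_0$ below by the contribution of the decoys. Apply Cauchy–Schwarz, pairing each entry with its own decoys, and then Proposition A.2:
$$
\sum_{i,j}\frac{\Delta_2^2}{\Phi_0}
\lesssim\sum_x\sum_{\rm entries}\frac{e_xu}{\zeta_x}\cdot\frac{\delta^4/\nu^2}{\delta^2\sqrt\kappa/\nu}
\lesssim\sum_x\frac{e_x\zeta_x}A\lesssim\epsilon.
$$
For $\epsilon$ small, the two sample laws are thus within total variation $O(\eta)$.

**Step 5: verifying $(\ast)$.** The pairs give each point of class 1 a gap of $2e_x$ at deviation $z_x$.

A point of class 2 or 3 receives active gap $W_x=\zeta_x\,\mathrm{Poi}(4e_x/\zeta_x)$. Put $\theta=1/(3\eta^2)$. Since $\theta\zeta_x\le1$ and $1-e^{-y}\ge y/2$ on $[0,1]$,
$$
\mathbb E\exp\big(\theta(2e_x-W_x)\big)\le1.
$$
Order the points of one sign by decreasing deviation. By the maximal inequality for nonnegative supermartingales, all partial sums of $2e_x-W_x$ are at most $\eta$, except with probability at most $e^{-\theta\eta}\le3\eta$.

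The reserve supplies a gap of $2\eta E$ for each sign, at the largest deviation possible for that sign. This covers both the shortfall $\eta$ and twice the gap $O(\epsilon E)$ of class 0. Hence $(\ast)$ holds with probability $1-O(\eta)$. ∎

**Proposition A.1.** *For every integer $D\ge1$ there are finitely many reals $v_l,y_l$ such that $v_0=1$, $y_0=0$, $y_l\ge1$ for $l\ne0$, $\sum_lv_l=0$ and $\sum_l|v_l|(1+y_l)\lesssim1$. Moreover, for $0\le a\le1/(150D)$,*
$$
\Big\|\sum_lv_l\,\mathrm{Poi}(ay_l)\Big\|_1\lesssim e^{-D}.
$$

*Proof.* For $-3D<l\le3D$ let $\phi_l=\pi l/(3D)$, and set
$$
y_l=9D^2\sin^2(\phi_l/2),\qquad v_l=(-1)^l\Big(\frac{\sin(D\phi_l/2)}{D\sin(\phi_l/2)}\Big)^4,
$$
with $v_0=1$. Then $l^2\le y_l\le9D^2$ and $|v_l|\le81/y_l^2$, which gives the bound on $\sum|v_l|(1+y_l)$.

The alternating sum over the nodes $\phi_l$ annihilates every trigonometric polynomial of degree less than $3D$. The fourth power above has degree $2D-2$, and $\sin^2(\phi/2)$ has degree one. Hence $\sum_lv_ly_l^j=0$ for $0\le j\le D$.

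Expand each Poisson probability as a power series in its mean. The terms of degree at most $D$ cancel, so the norm is at most
$$
\sum_l|v_l|\sum_{j>D}\frac{(2ay_l)^j}{j!}.
$$
Since $2ay_l\le0.12D$ and $j!\ge(j/e)^j$, the $j$th inner term is at most $e^{-j}$. ∎

**Proposition A.2.** *The remainder in (13) satisfies $\|r_{b,\delta}\|_1\le2\delta^2$. If $\delta^2\le\nu$, then also*
$$
\sum_{i,j}\frac{r_{b,\delta}(i,j)^2}{\Pi_{\nu(b+1),b+1}(i,j)}\lesssim\frac{\delta^4}{\nu^2}.
$$

*Proof.* By Taylor's formula, $r_{b,\delta}$ is $\delta^2/2$ times an average of $\partial_a^2\Pi_{a,b}$ over $a$ between $\nu b$ and $\nu b+\delta$. This derivative is a second difference of a probability vector, so its $\ell_1$ norm is at most $4$.

For the second bound, use the identity
$$
\sum_i\frac{\mathrm{Poi}(i;a)\,\mathrm{Poi}(i;a')}{\mathrm{Poi}(i;a_1)}=\exp\frac{(a-a_1)(a'-a_1)}{a_1}.
$$
It shows that the sum over $j$ contributes a factor $e^{1/(b+1)}\le e$. For the sum over $i$, take $a_1=\nu(b+1)$ and differentiate twice in each of $a$ and $a'$. At $a'=a$ this gives $a_1^{-2}(2+4y+y^2)e^y$, where
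$$
y=\frac{(a-a_1)^2}{a_1}\le\frac{(|\delta|+\nu)^2}\nu\le4.
$$
Since $a_1\ge\nu$, Jensen's inequality over $a$ completes the proof. ∎

### A.4 Proof of Corollary 3.4

Let $\Psi$ be the supremum in the statement. In the kernel model take $\vartheta=1$, $g=h$ and $\lambda=1/(nB_0^2)$.

By Theorems 3.1 and 3.2, any pair on which the test has power below $1-\be$ satisfies $D_F\lesssim1$. Integrating $f(t)\le\Psi\,(1+t+F(t))$ gives $D_f\le\Psi(2+D_F)\lesssim\Psi$. This proves the upper bound for all $f$ at once.

For the lower bound, fix $t\ge0$ and a small constant $\epsilon$. Let $Q$ put mass $q=\epsilon/(1+t+F(t))$ on one point, and let $P$ put mass $tq$ there. Both put their remaining mass on a second point. That point has the same gap and no larger deviation, so
$$
\mathrm{TV}(P,Q)\le\epsilon,\qquad D_F(P\|Q)\le2\epsilon,\qquad D_f(P\|Q)\ge\frac{\epsilon f(t)}{1+t+F(t)}.
$$

If $d\ge22$, apply Theorem 3.3 with $\eta<1-\alpha-\beta$ and with $\lfloor d/11\rfloor$ in place of $d$. This changes $F$ by at most a constant factor. Every level-$\alpha$ test then has power below $1-\beta$ on a pair in the model whose $f$-divergence is at least $D_f(P\|Q)$.

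If $d<22$, then $F(t)\gtrsim n(\sqrt t-1)^2$. The laws of $n$ observations from $P$ and from $Q$ are then within total variation $O(\sqrt\epsilon)$. The pair itself, embedded at two basis vectors in the kernel model, gives the same conclusion.

Taking the supremum over $t$ yields $\rho_f\gtrsim\Psi$. ∎
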